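\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\gain}{\operatorname{gain}}
\newcommand{\loss}{\operatorname{loss}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\pr}{\operatorname{price}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Market}{\textsc{MarketTrade}}
\newcommand{\Out}{\textsc{OutgoingPROP-VR}}
\newcommand{\NP}{\textsf{NP}}

\title{The Approximability of Claims Trading\\ under Proportional Payments}
\author{Claude}
\date{Autonomous unpublished manuscript}

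\begin{document}
\maketitle

\begin{abstract}
In a claims trade, a healthy bank supports a distressed one by buying its claims, and it recovers the money through increased payments in the financial network. Hoefer, Ventre and Wilhelmi introduced this operation in the Eisenberg--Noe model. They gave a bicriteria approximation for selecting claims of a single creditor. For proportional payments, they left open how well one can select claims of many creditors, even with a common debtor.

We answer this question and treat a much larger market. Payments are proportional and there are no default costs. Any group of solvent buyers may purchase claims with arbitrary debtors and creditors outside the group. A public guarantee covers losses up to an $\varepsilon$-fraction of the buyers' cash, no bank may be harmed, and the goal is to maximize a weighted sum of asset increases. We consider trades with \emph{excess returns}, in which no claim is sold for less than it ends up paying. For networks with $N$ banks and claims, we give a deterministic polynomial-time $O(\log M/\log\log M)$-approximation, where $M=16+\min\{N,1/\varepsilon\}$. It violates no constraint. Thus, a guarantee for any fixed fraction of the cash makes the ratio independent of the network.

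Unless $\textsf{P}=\NP$, this ratio is optimal up to an absolute constant, both for $\varepsilon=0$ and for every small fixed $\varepsilon>0$, even with one buyer and one debtor. The condition on returns cannot be dropped. Without it, trading the outgoing claims of one bank is \NP-hard to approximate within $2^{n^\gamma}$ in networks with $n$ banks, for every constant $\gamma$.
\end{abstract}

\section{Introduction}

A banking crisis is rarely confined to one institution. Unpaid claims sit on many balance sheets at once, and a rescue has to decide where a limited amount of cash does the most good. Regulators would like this cash to come from healthy banks. These banks take part only if they do not lose, so a deal often includes a limited public guarantee.

Hoefer, Ventre and Wilhelmi~\cite{HVW} proposed \emph{claims trading} as a model for such private rescues. A buyer takes over claims of a distressed bank and pays for them in cash. The seller can then pay more of its own debt, and the additional payments travel through the network and return to the buyer. Their algorithms select the claims of one seller for one buyer. For several sellers, they studied the claims against a common debtor. Under proportional payments, the standard rule of Eisenberg and Noe~\cite{EN}, they proved that selecting these claims is \NP-hard, and they asked about its approximability.

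Behind this lies a broader question: can one efficiently design a good rescue when claims throughout the network are for sale? Two effects make this difficult. First, purchases that are safe one by one can be unsafe together. They may push a downstream bank beyond solvency, and that bank keeps money which should have returned to the buyers. Second, every purchase raises the value of other claims and makes them more expensive. We show how to control both effects, and we determine how the best possible approximation ratio depends on the public guarantee.

\paragraph{Related Work.}
The closest work is~\cite{HVW}. It contains a bicriteria FPTAS for selecting incoming claims of one bank and a linear program for pricing a given set of claims under proportional payments. It also proves $n^{1/2-\delta}$-inapproximability for outgoing claims under edge-ranking payments. Hoefer, Huth and Wilhelmi~\cite{HHW} allow claims to be sold fractionally. They give exact algorithms for one creditor and for donations, and hardness results for outgoing claims with default costs. The notion of excess returns is theirs. Besting, Hoefer and Huth~\cite{BHH} optimize the trade of a single claim under minimal clearing. Debt swaps~\cite{PW,FHW} are a related operation. We are not aware of an earlier approximation algorithm for selecting indivisible claims of several creditors. Bailouts from outside the network are studied in~\cite{EW,KKZ,PK}. There the money need not come back, and supporting one bank does not make it more expensive to support another.

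We use that clearing payments are concave~\cite{EN} and submodular~\cite{BF} in the external assets. This leads to submodular maximization under a supermodular constraint, which is inapproximable for general set functions~\cite{ST}. Our algorithm combines the greedy analysis of~\cite{NWF} with a pessimistic estimator in the sense of Raghavan~\cite{Rag}. The ratio $\log N/\log\log N$ is familiar from randomized rounding~\cite{RT}, and Poisson-type bounds for convex costs appear in~\cite{MS}. Our tight lower bound adapts the partition systems and agreement arguments developed for \textsc{Set Cover}~\cite{Feige,Mos}. See~\cite{CGKT,San} for related lower bounds on congestion and packing. Our other lower bound uses a layering idea from length-bounded cuts~\cite{Baier}.

\paragraph{Contribution.}
We work with proportional payments and no default costs throughout. In Section~\ref{sec:model} we define the problem \Market. Solvent buyers with total cash $B$ choose among an arbitrary given set of claims between other banks, and a guarantee covers losses up to $\Gamma\ge0$. No bank may be harmed, and the trade must have excess returns. This last condition has a simple meaning for one buyer and no guarantee. It describes exactly the trades that can be carried out claim by claim, in any order, with no step harming any bank (Proposition~\ref{prop:order}).

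Our main result, in Section~\ref{sec:alg}, is a deterministic approximation algorithm for \Market\ with ratio
\[
O\!\left(\frac{\log M}{\log\log M}\right),\qquad M=16+\min\{N,\,B/\Gamma\},
\]
where $N$ is the number of banks and claims. The budget, the liabilities and the guarantee are all respected exactly, and the benchmark is the best trade with the same guarantee. If $\Gamma$ is a fixed fraction of $B$, the ratio is constant.

The algorithm has one stage for each of the two effects above. A union bound over all banks cannot give a ratio independent of $N$. The first stage instead tracks the buyers' loss at several scales simultaneously, and it bounds the growth at each scale by the loss at the next one. The second stage shows that the interaction of prices costs only a factor of 8, although it can inflate the cost of a given plan by a factor of $\Omega(N)$.

In Section~\ref{sec:out} we prove matching lower bounds for $\Gamma=0$ and for every small fixed ratio $\Gamma/B$. They hold for one buyer and the outgoing claims of one bank. We also show that, without excess returns, this special case is \NP-hard to approximate within $2^{n^\gamma}$ for every constant $\gamma$. This answers the question of~\cite{HVW} for proportional payments. Proofs omitted from the main text are in Appendix~\ref{app}.

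\section{Model and Preliminaries}\label{sec:model}

A financial network is a directed multigraph $(V,E)$ without loops. We write $n=|V|$ and $N=|V|+|E|$. An edge $e$ is a \emph{claim} with liability $\ell_e\in\mathbb N_{>0}$, directed from its debtor $\mathrm{de}(e)$ to its creditor $\mathrm{cr}(e)$. Bank $v$ has outgoing edges $E^+(v)$, incoming edges $E^-(v)$, total liabilities $L_v=\sum_{e\in E^+(v)}\ell_e$, and external assets $a^x_v\in\mathbb N$. Numbers are encoded in binary.

\paragraph{Clearing States.}
Payments $p_e$ and total assets $a_v$ satisfy
\[
p_e=\ell_e\cdot\min\{1,\ a_{\mathrm{de}(e)}/L_{\mathrm{de}(e)}\},\qquad a_v=a_v^x+\sum_{e\in E^-(v)}p_e .
\]
The \emph{clearing state} is the greatest solution of this system. Let $D=\{v\mid a_v<L_v\}$ be the set of banks in default. All other banks are \emph{solvent}. The \emph{equity} of $v$ is $(a_v-L_v)^+$. Summing the equations shows that total equity equals total external assets.

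\paragraph{Claims Trades.}
We are given a nonempty set $W$ of solvent \emph{buyers}, with budget $B=\sum_{w\in W}a^x_w>0$. We are also given a set $T\subseteq E$ of \emph{tradable} claims without an endpoint in $W$, a \emph{guarantee} $\Gamma\ge0$, and weights $c_v\ge0$ for $v\notin W$.

A \emph{trade} selects a set $C\subseteq T$ and a \emph{return} $\rho_e\in[0,\ell_e]$ for every $e\in C$. Each claim in $C$ is sold in its entirety, and the buyers own the purchased claims jointly. For every buyer $w$, the trade specifies a contribution $\kappa_w\in[0,a_w^x]$, a share $\theta_w\ge0$ and a public compensation $\sigma_w\ge0$, where
\[
\sum_{w}\kappa_w=\sum_{e\in C}\rho_e,\qquad \sum_w\theta_w=1,\qquad\sum_w\sigma_w\le\Gamma .
\]
After the trade, the debtor of $e\in C$ owes $\theta_w\ell_e$ to each buyer $w$ in place of $e$. The \emph{seller} $\mathrm{cr}(e)$ adds $\rho_e$ to its external assets, and buyer $w$ has external assets $a_w^x-\kappa_w+\sigma_w$. In the new clearing state, let $a'_v$ be the total assets of $v$ and $p'_e$ the total payment on claim $e$. For $|W|=1$ and $\Gamma=0$, this is the operation of~\cite{HVW} with haircut rates $\rho_e/\ell_e$.

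\begin{definition}[Admissible trade]
A trade is \emph{harmless} if $a'_v\ge a_v$ for all $v\in V$. It has \emph{excess returns} if $\rho_e\ge p'_e$ for all $e\in C$. It is \emph{admissible} if it has both properties. Its \emph{gain} is $\sum_{v\notin W}c_v(a'_v-a_v)$. The problem \Market\ asks for an admissible trade of maximum gain $\OPT$.
\end{definition}

We call $\rho_e-p'_e$ the \emph{premium} paid for $e$. The next example shows the two effects from the introduction.

\begin{example}\label{ex}
In both of the following networks, the buyer $w$ has ample cash and no other bank has external assets.

Suppose $u$ owes 2 to each of $v_1$ and $v_2$. Each $v_i$ owes 1 to $w$ and 1 to $z$, and $z$ owes 1 to $w$. If $w$ buys one claim $(u,v_i)$ for a return of 2, all its money comes back. If it buys both claims at this price, then $z$ keeps one unit, and $w$ needs a compensation of 1.

Next, consider a path $v_0\to v_1\to\dots\to v_k\to w$ with all liabilities equal to $k$. A premium of 1 on any one of the first $k$ claims needs a return of 1. A premium of 1 on each of them needs returns $1,2,\dots,k$.
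\end{example}

\paragraph{Properties of Claims Trades.}
We start with two basic facts.

\begin{lemma}\label{lem:basic}
A trade that harms no seller and no buyer is harmless. If $\Gamma=0$, a harmless trade changes the equity of no bank.
\end{lemma}
\begin{proof}
Let $\bar a=\max\{a,a'\}$, and let $\hat a$ be the image of $\bar a$ under the clearing map of the new network. Monotonicity gives $\hat a\ge a'$, and $a'_v=\bar a_v$ for sellers and buyers. For any other bank $v$ the clearing equation is unchanged, so $\hat a_v\ge a_v$ as well. Thus $\hat a\ge\bar a$, and Tarski's theorem gives $a'\ge\bar a\ge a$. For the second statement, no equity decreases and total equity is unchanged.
\end{proof}

We now describe how premiums travel through the original network. The set of \emph{states} is $S=V\cup E$. Vectors are row vectors indexed by $S$, the sum of the entries of $x$ is $|x|$, and $\one_e$ is a unit vector. Define a matrix $P$ by
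\[
P(v,e)=\ell_e/L_v\quad(v\in D,\ e\in E^+(v)),\qquad P(e,\mathrm{cr}(e))=1\quad(e\in E),
\]
with all other entries zero. It describes a random walk that ends at the first solvent bank.

Every state can reach a solvent bank. Otherwise there would be a vector $y=yP\ge0$, $y\ne0$, that vanishes on solvent banks. Adding a small multiple of $y$ to assets and payments would give a greater clearing state. Hence $P^k\to0$, and
\begin{equation}\label{eq:trans}
0\le f\le fP\quad\Longrightarrow\quad f=0 .
\end{equation}
Let $G=\sum_{k\ge0}P^k=(I-P)^{-1}$. The walk started in $b'$ visits $b$ with probability $G(b',b)/G(b,b)$.

Each state has a \emph{capacity}. We set $s_e=\ell_e-p_e$ for $e\in E$, $s_v=L_v-a_v$ for $v\in D$, $s_w=a_w^x$ for $w\in W$, and $s_v=0$ for all other banks. Note that $(sP)_e=s_e$ for every edge $e$. Given $x\ge0$, a set $A\subseteq S$ and values $y\ge0$ on $A$, consider the system
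\begin{equation}\label{eq:system}
d=y\ \text{ on }A,\qquad d=\min\{s,\,x+dP\}\ \text{ outside }A .
\end{equation}
A \emph{subsolution} satisfies it with $\le$ in both places, and a \emph{supersolution} with $\ge$.

\begin{lemma}[Comparison]\label{lem:comp}
Every subsolution of~\eqref{eq:system} is at most every supersolution. The system has a unique solution, which is nonnegative and computable in polynomial time. The same holds if some capacities are replaced by $\infty$.
\end{lemma}
\begin{proof}
For a subsolution $f$ and a supersolution $g$ we have $(f-g)^+\le(f-g)^+P$, so $f\le g$ by~\eqref{eq:trans}. Iterating~\eqref{eq:system} from $0$ gives a nondecreasing sequence bounded by $(x+y)G$, and its limit is a solution. It is the greatest subsolution, so it can be found by linear programming.
\end{proof}

For $x\ge0$ supported on $T$, let $\Phi(x)$ be the solution for $A=\emptyset$. The \emph{overflow} is
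\[
o(x)=x+\Phi(x)P-\Phi(x)=(x+\Phi(x)P-s)^+ .
\]
With the nonnegative linear function $\val(d)=\sum_{v\notin W}c_v(dP)_v$, we define
\begin{equation}\label{eq:loss}
\gain(x)=\val(\Phi(x)),\qquad \loss(x)=|o(x)|=|x|-\sum_{v\in V\setminus D}\Phi(x)_v .
\end{equation}
The last equality holds because the rows of $P$ sum to 1, except for the zero rows of solvent banks. Call a pair $(C,x)$ \emph{feasible} if $x\ge0$ is supported on $C\subseteq T$ and
\[
\sum_{e\in C}\bigl(p_e+\Phi(x)_e\bigr)\le B,\qquad \loss(x)\le\Gamma .
\]
We \emph{normalize} $x$ by replacing each $x_e$ with $\Phi(x)_e-(\Phi(x)P)_e$. This number lies in $[0,x_e]$ because $(sP)_e=s_e$. Normalizing does not change $\Phi(x)$ and does not increase the loss.

\begin{lemma}\label{lem:equiv}
\textup{(a)} The premiums $x_e=\rho_e-p'_e$ of an admissible trade form a feasible pair $(C,x)$ with $|x|\le B$. The trade has returns $p_e+\Phi(x)_e$ and gain $\gain(x)$.

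\textup{(b)} From a feasible pair $(C,x)$ one can compute in polynomial time an admissible trade of $C$ with returns $p_e+\Phi(x)_e$. It has $a'_w=a_w$ for $w\in W$ and $a'_v=a_v+(\Phi(x)P)_v$ for $v\notin W$.
\end{lemma}
\begin{proof}
(a) Set $d_e=\rho_e-p_e$ for $e\in C$, $d_e=p'_e-p_e$ for other edges, and $d_v=\min\{s_v,(dP)_v\}$ for banks. Then $a'_v-a_v=(dP)_v$ for $v\notin W$. A bank $v\in D$ raises its total payment by $d_v$, and solvent banks stay solvent. Hence $p'_e-p_e=(dP)_e$ and $d_e=x_e+(dP)_e\le s_e$ for every edge. This shows $d=\Phi(x)$. The returns sum to at most $B$, and so $|x|\le B$.

Let $q=\sum_{e\in C}p'_e$. Buyer $w$ is not harmed, so $\kappa_w\le(dP)_w+\theta_wq+\sigma_w$. Since also $\kappa_w\le s_w$, we get $\kappa_w\le d_w+\theta_wq+\sigma_w$. Summing over $W$ gives $|x|\le\sum_wd_w+\Gamma$, which is $\loss(x)\le\Gamma$.

(b) Normalize $x$. Put $d=\Phi(x)$, $\rho_e=p_e+d_e\le\ell_e$ and $q=\sum_{e\in C}(p_e+(dP)_e)$. Then
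\[
\sum_{e\in C}\rho_e=q+|x|=q+\loss(x)+\sum_{w\in W}d_w .
\]
This number lies between $\sum_wd_w$ and $B$, so it is the sum of contributions $\kappa_w\in[d_w,a^x_w]$. Choose shares with $\kappa_w-d_w=\theta_w(q+\loss(x))$, and set $\sigma_w=\theta_w\loss(x)$. The assets in the statement and the payments $p_e+(dP)_e$ solve the new clearing equations.

To see that this solution is the greatest one, let $f_v\ge 0$ and $f_e\ge0$ be the additional payments by bank $v$ and on claim $e$ in the greatest solution. Banks outside $D$ already pay in full, so $f\le fP$, and $f=0$ by~\eqref{eq:trans}. The trade is therefore harmless, and $\rho_e-p'_e=x_e\ge0$.
\end{proof}

A function $f$ has \emph{diminishing marginals} if $f(x+y+z)+f(x)\le f(x+y)+f(x+z)$ for all $x,y,z\ge0$. By induction, this implies
\begin{equation}\label{eq:dr}
\sum_i\bigl(f(x+y^i)-f(x)\bigr)\ \ge\ f\Bigl(x+\sum_iy^i\Bigr)-f(x)\qquad\text{for all }x,y^i\ge0 .
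\end{equation}
It has \emph{increasing marginals} if $-f$ has diminishing marginals. The next lemma is a version of results in~\cite{EN,BF}.

\begin{lemma}\label{lem:shape}
Every coordinate of $\Phi$, and hence $\gain$, is nondecreasing and concave with diminishing marginals. The function $\loss$ is nondecreasing and convex with increasing marginals. All these functions vanish at $0$. The same holds if some capacities are replaced by $\infty$.
\end{lemma}
\begin{proof}
The properties claimed for $\Phi$ hold for nonnegative linear functions. They are preserved by nonnegative combinations, by limits, and by taking the minimum with a constant $s_b\ge0$. Only diminishing marginals in the last case need a check. If $f(x+y)\ge s_b$ or $f(x+z)\ge s_b$, the inequality for $\min\{s_b,f\}$ follows from monotonicity. Otherwise it follows from the inequality for $f$. Now use the iteration from Lemma~\ref{lem:comp}. The claims on $\loss$ follow from the two expressions in~\eqref{eq:loss}.
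\end{proof}

We will also need to keep the returns of some claims fixed while dropping the other claims from a trade.

\begin{lemma}\label{lem:fixed}
Let $d=\Phi(x)$, $A\subseteq T$ and $0\le y\le d$ on $A$. Suppose that $y=d$ on $A$ or that $|A|=1$. Let $d'$ be the solution of $d'=y$ on $A$ and $d'=\min\{s,d'P\}$ outside $A$. Then $d'\le d$, and $d'=\Phi(x')$ for a vector $x'\ge0$ supported on $A$ with $\loss(x')\le\loss(x)$.
\end{lemma}
\begin{proof}
The vector $d$ is a supersolution, so $d'\le d$. Put $x'_e=y_e-(d'P)_e$ for $e\in A$. If $y=d$ on $A$, then $(d'P)_e\le(dP)_e\le d_e$, so $x'\ge0$. If $A=\{e\}$, then $g=y_eG(e,\cdot)/G(e,e)$ satisfies $g\ge gP$ and is a supersolution. Thus $(d'P)_e\le(gP)_e\le y_e$, and again $x'\ge0$. In both cases $d'=\Phi(x')$. Moreover $x'+d'P\le x+dP$, so $o(x')\le o(x)$.
\end{proof}

The following characterization connects admissible trades to the single trades of~\cite{HVW}.

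\begin{proposition}\label{prop:order}
Let $|W|=1$ and $\Gamma=0$. A trade is admissible if and only if its claims can be traded one at a time, for their given returns and in every order, without any step harming any bank.
\end{proposition}

\section{Trading Arbitrary Sets of Claims}\label{sec:alg}

In this section we prove our main result. Let $M=16+\min\{N,B/\Gamma\}$, where $B/0=\infty$.

\begin{theorem}\label{thm:main}
\Market\ has a deterministic polynomial-time $O(\log M/\log\log M)$-approximation algorithm.
\end{theorem}

We proceed in three steps. We first replace the loss constraint by a penalty function with bounded slope. We then choose premiums as if each claim could be bought at the price it would have on its own. Finally, we turn this plan into a trade that is affordable at the actual returns.

\subsection{A Penalty for Losses}

The natural penalty is $\loss(x)/\Gamma$, but it is too steep when $\Gamma$ is very small or zero. In that case we treat states of large capacity by separate linear constraints.

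\begin{lemma}\label{lem:penalty}
In polynomial time we can remove from $T$ some claims that have premium $0$ in every feasible pair, and construct a vector $\lambda\ge0$ and an efficiently computable function $\Pi$ on $\mathbb R_{\ge0}^T$, such that:
\begin{enumerate}
\item[\textup{(i)}] $\Pi$ is nondecreasing and convex with increasing marginals, $\Pi(0)=0$, and $\Pi(x+y)\le\Pi(x)+\lambda\cdot y$ for all $x,y\ge0$.
\item[\textup{(ii)}] If $\loss(x)\le\Gamma$ and $|x|\le B$, then $\Pi(x)\le1$ and $\lambda\cdot x\le2M$.
\item[\textup{(iii)}] If $\Pi(x)\le1$, then $\loss(x/3)\le\Gamma$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $B\le N\Gamma$, take $\Pi(x)=\loss(x)/\Gamma$ and $\lambda\cdot x=|x|/\Gamma$. The properties follow from~\eqref{eq:loss} and Lemma~\ref{lem:shape}.

Otherwise $M\ge N$. Put $\hat s_b=\max\{s_b,\Gamma G(b,b)\}$. We have $xG=\Phi(x)+o(x)G$ and $G(b',b)\le G(b,b)$. Therefore
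\begin{equation}\label{eq:linear}
\loss(x)\le\Gamma\quad\Longrightarrow\quad xG\le2\hat s .
\end{equation}
We may thus remove every claim $e$ with $G(e,b)>0$ for some $b$ with $\hat s_b=0$. From now on $(xG)_b=0$ for these states, and we omit them from the sums below.

Let $Q=\{b\mid s_b<\Gamma G(b,b)\}$. Define $\Phi^Q$ and $\loss^Q$ like $\Phi$ and $\loss$, but with infinite capacities outside $Q$. Set
\[
\Pi(x)=\frac{\loss^Q(x)}{\Gamma}+\sum_{b\notin Q}\left(\frac{(xG)_b}{s_b}-2\right)^{+},\qquad
\lambda\cdot x=\sum_b\frac{(xG)_b}{\hat s_b}.
\]
If $\Gamma=0$, then $Q=\emptyset$ and $\loss^Q=0$, and we omit the first term of $\Pi$.

(i) By Lemma~\ref{lem:shape}, only the last inequality needs proof. Let $f$ satisfy $f=0$ on $Q$ and $f=y+fP$ outside $Q$. This vector counts the visits of walks that start from $y$ and are deleted when they enter $Q$. The vector $\Phi^Q(x)+f$ is a subsolution for $x+y$, so it is at most $\Phi^Q(x+y)$. By~\eqref{eq:loss}, the difference $\loss^Q(x+y)-\loss^Q(x)$ is at most the mass of $y$ that visits $Q$. This mass is at most $\sum_{b\in Q}(yG)_b/G(b,b)$. Dividing by $\Gamma$ gives the terms of $\lambda\cdot y$ with $b\in Q$. The other terms of $\lambda\cdot y$ bound the increase of the second part of $\Pi$.

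(ii) Comparison gives $\Phi^Q\ge\Phi$, so $\loss^Q\le\loss$. By~\eqref{eq:linear}, the second part of $\Pi(x)$ vanishes and $\lambda\cdot x\le2N$.

(iii) If $\Pi(x)\le1$, then $\Phi^Q(x/3)\le xG/3\le s$ outside $Q$. Hence $\Phi^Q(x/3)=\Phi(x/3)$, and $\loss(x/3)=\loss^Q(x/3)\le\Gamma$.
\end{proof}

\subsection{Choosing Claims at Stand-Alone Prices}

The \emph{stand-alone price} of claim $e$ with premium $\xi>0$ is
\[
\pr(e,\xi)=p_e+\Phi(\xi\one_e)_e .
\]
It is nondecreasing and subadditive in $\xi$, and $\pr(e,x_e)\le p_e+\Phi(x)_e$ for every $x$. Let $t$ be the least integer with $(t+1)!\ge2M$. Then $t=O(\log M/\log\log M)$.

We use the following \emph{grouping} step twice. Items of size at most $B$ and total size $Z$ can be divided into at most $1+2Z/B$ groups of size at most $B$. To do so, merge groups until at most one has size at most $B/2$.

\begin{lemma}\label{lem:greedy}
In polynomial time we can compute a vector $X\ge0$ supported on $T$ with
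\[
\loss(X)\le\Gamma,\qquad\sum_{e\in\supp X}\pr(e,X_e)\le B,\qquad\gain(X)\ge\frac{\OPT}{192\,t}.
\]
\end{lemma}
\begin{proof}
\emph{Discretization.} Fix $C$ and the set of states in which the minimum in $d=\min\{s,x+dP\}$ is attained by $s$. The pairs $(x,d)$ with $d=\Phi(x)$, $(C,x)$ feasible and $|x|\le B$ then form a polytope of polynomial encoding length, on which the gain is linear. By Lemma~\ref{lem:equiv}, $\OPT$ is attained at a vertex $(x^*,d^*)$ of one of these polytopes. So we can compute a polynomially bounded integer $\Lambda$ such that $\OPT$ and all entries of $x^*$ are zero or lie in $[2^{-\Lambda},2^\Lambda]$.

An \emph{offer} is a pair $(e,\xi)$, where $e\in T$, $\xi\in[2^{-\Lambda},B]$ is a power of two, and $\pr(e,\xi)\le B$. There are polynomially many offers. Round the nonzero entries of $x^*$ down to powers of two, and call the result $z$. Its nonzero entries are offers of total price at most $B$. Concavity gives $\gain(z)\ge\OPT/2$. Lemma~\ref{lem:penalty} gives $\Pi(z)\le1$ and $\lambda\cdot z\le2M$. The vector $z$ is used only in the analysis.

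We run the procedure below for every power of two $U\in[2^{-\Lambda-5},2^\Lambda]$. Every run produces candidates that satisfy the two constraints of the lemma, and we output the best candidate, or $0$ if there is none. For the bound on the gain, we may assume $\OPT/32<U\le\OPT/16$. Then $\gain(z)\ge8U$.

\emph{Penalties at all scales.} For every integer $j$ define
\[
\Pi_j(x)=\begin{cases}j\,\Pi(x/j)&\text{if }j\ge1,\\ \lambda\cdot x+2M|j|&\text{if }j\le0.\end{cases}
\]
Each $\Pi_j$ has increasing marginals. Adding all of $z$ costs one scale:
\begin{equation}\label{eq:scale}
\Pi_j(x+z)\le\Pi_{j-1}(x)+1 .
\end{equation}
For $j\ge2$ this follows from convexity and $\Pi(z)\le1$. For $j=1$ it follows from Lemma~\ref{lem:penalty}(i), and for $j\le0$ from $\lambda\cdot z\le2M$.

Let $K=|T|$, and draw $e\in T$ uniformly at random. Applying~\eqref{eq:dr} to $-\Pi_j$ and then~\eqref{eq:scale} gives
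\[
\Ex\,\Pi_j(x+z_e\one_e)\le\Bigl(1-\frac1K\Bigr)\Pi_j(x)+\frac1K\,\Pi_{j-1}(x)+\frac1K .
\]
Define $\Psi_r(x)=\Ex\,\Pi_{t-J_r}(x)$, where $J_r$ is binomial with $r$ trials and success probability $1/K$. The last inequality implies
\begin{equation}\label{eq:psi}
\Ex\,\Psi_r(x+z_e\one_e)\le\Psi_{r+1}(x)+1/K .
\end{equation}
Similarly, \eqref{eq:dr} and $\gain(x+z)\ge8U$ give
\begin{equation}\label{eq:gain}
\Ex\bigl[8U-\gain(x+z_e\one_e)\bigr]\le(1-1/K)\bigl(8U-\gain(x)\bigr).
\end{equation}

\emph{Greedy selection.} For a list $\mathcal L$ of offers, let $x=\sum_{(e,\xi)\in\mathcal L}\xi\one_e$, and let $Z$ be the sum of their prices. Define
\[
\Theta_r(\mathcal L)=\Bigl(1-\frac1K\Bigr)^r\Bigl(8-\frac{\gain(x)}{U}\Bigr)+\Psi_r(x)+\frac ZB+\frac{2r}{K}.
\]
Start with the empty list. For $r=K-1,\dots,0$, append one offer or nothing, whichever choice minimizes $\Theta_r$. This takes polynomial time.

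Consider the random choice that appends $(e,z_e)$ for a uniform $e\in T$, or nothing if $z_e=0$. Its expected price is at most $B/K$. By~\eqref{eq:psi} and~\eqref{eq:gain}, the expected value of $\Theta_r$ after this choice is at most the value of $\Theta_{r+1}$ before it. The greedy choice is at least as good, so the final list satisfies $\Theta_0(\mathcal L)\le\Theta_K(\emptyset)$. Now
\[
\Psi_K(0)=2M\,\Ex(J_K-t)^+\le2M\,\Ex\binom{J_K}{t+1}\le\frac{2M}{(t+1)!}\le1
\]
and $8(1-1/K)^K\le3$. Hence $\Theta_K(\emptyset)\le6$, and the final list satisfies
\begin{equation}\label{eq:final}
\gain(x)\ge U\bigl(2+Z/B+\Pi_t(x)\bigr).
\end{equation}

\emph{Extracting a candidate.} Divide the list into $g\le1+2Z/B$ groups of total price at most $B$. Let $x^1,\dots,x^g$ be their vectors, and put $\beta_i=1+\Pi_t(x^i)$. The candidates are $X^i=x^i/(3t\beta_i)$.

Convexity gives $\Pi(x^i/(t\beta_i))\le\Pi_t(x^i)/(t\beta_i)\le1$, so $\loss(X^i)\le\Gamma$ by Lemma~\ref{lem:penalty}(iii). The stand-alone prices of $X^i$ sum to at most $B$, because $\pr(e,\cdot)$ is nondecreasing and subadditive.

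Finally, $\gain$ is subadditive and $\Pi_t$ is superadditive by~\eqref{eq:dr}. So~\eqref{eq:final} implies $\sum_i\gain(x^i)\ge\frac U2\sum_i\beta_i$, and some group has $\gain(x^i)\ge U\beta_i/2$. By concavity, $\gain(X^i)\ge U/(6t)\ge\OPT/(192t)$.
\end{proof}

\subsection{Paying the Actual Returns}

The actual returns for $X$ can be far higher than its stand-alone prices, as Example~\ref{ex} shows. We therefore buy only a sample of its claims. A claim is sampled less often if more of the money passing through it comes from other purchases.

\begin{lemma}\label{lem:thin}
Let $X\ge0$ be supported on $T$, with $\loss(X)\le\Gamma$ and $\sum_{e\in\supp X}\pr(e,X_e)\le B$. In polynomial time we can compute a feasible pair with gain at least $\gain(X)/8$.
\end{lemma}
\begin{proof}
We may assume that $X$ is normalized and $\gain(X)>0$. Let $d=\Phi(X)$ and $C=\supp X$.

\emph{Decomposition.} Obtain $\bar P\le P$ by multiplying column $v$ by $d_v/(dP)_v$, for every bank $v$ with $(dP)_v>d_v$. Then $d=X+d\bar P$. Hence
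\[
d=\sum_{e\in C}g^e,\qquad\text{where } g^e=X_e\one_e\sum_{k\ge0}\bar P^k .
\]
We have $g^e\le d\le s$ and $g^e\le X_e\one_e+g^eP$. Comparison gives $g^e\le\Phi(X_e\one_e)$, so $\sum_{e\in C}(p_e+g^e_e)\le B$. For $e\in C$ put
\[
y_e=\min\{d_e,\,B-p_e\},\qquad h^e=\frac{y_e}{g^e_e}\,g^e,\qquad q_e=\frac{g^e_e}{2y_e}.
\]
Since $y_e\ge g^e_e>0$, we have $q_e\le1/2$. Moreover,
\begin{equation}\label{eq:half}
\sum_{e\in C}q_eh^e=\frac d2,\qquad\sum_{e\in C}q_e(p_e+y_e)\le\frac B2 .
\end{equation}

\emph{Sampling.} Let $R$ contain each $e\in C$ independently with probability $q_e$. Define
\[
\alpha_e=1-\frac1{d_e}\sum_{e'\in R\setminus\{e\}}h^{e'}_e\ \le 1,\qquad Z=\sum_{e\in R}(p_e+y_e).
\]
By~\eqref{eq:half}, $\Ex[\alpha_e\mid e\in R]\ge1/2$. Thus $\Ex\sum_{e\in R}\alpha_e\val(h^e)\ge\val(d)/4$, while $\Ex[1+2Z/B]\le2$. So some set $R$ satisfies
\[
\sum_{e\in R}\alpha_e\val(h^e)\ \ge\ \frac{\val(d)}8\Bigl(1+\frac{2Z}B\Bigr).
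\]
Both sides are explicit polynomials of degree at most two in the indicators of $R$. The method of conditional expectations therefore finds such a set deterministically.

Fix this $R$ and its numbers $\alpha_e$. Apply the grouping step to the claims $e\in R$ with $\alpha_e>0$, using sizes $p_e+y_e\in(0,B]$. Some group $A$ satisfies
\[
\sum_{e\in A}(p_e+y_e)\le B\qquad\text{and}\qquad\val(f)\ge\val(d)/8,\quad\text{where } f=\sum_{e\in A}\alpha_eh^e .
\]
A claim with $y_e<d_e$ has size exactly $B$. So either $|A|=1$, or $y=d$ on $A$.

\emph{The resulting trade.} We claim that $f\le y$ on $A$. If $A=\{e\}$, then $f_e=\alpha_ey_e\le y_e$. Otherwise, for $e\in A$,
\[
f_e\le\alpha_ed_e+\sum_{e'\in R\setminus\{e\}}h_e^{e'}=d_e=y_e .
\]
Outside $A$ we have $f=f\bar P$ and $d\ge d\bar P$. Thus $(f-d)^+\le(f-d)^+P$ in all states, and~\eqref{eq:trans} gives $f\le d\le s$. In particular, $f\le\min\{s,fP\}$ outside $A$.

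Apply Lemma~\ref{lem:fixed} to $X$, $A$ and $y$, and let $d'=\Phi(x')$ be the result. The pair $(A,x')$ is feasible, because $d'=y$ on $A$ and $\loss(x')\le\loss(X)\le\Gamma$. We have shown that $f$ is a subsolution of the system that defines $d'$. Hence $\gain(x')=\val(d')\ge\val(f)\ge\gain(X)/8$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Compute $X$ by Lemma~\ref{lem:greedy}, turn it into a feasible pair by Lemma~\ref{lem:thin}, and apply Lemma~\ref{lem:equiv}(b). The result is an admissible trade with gain at least $\OPT/(1536\,t)$.
\end{proof}

\section{Multi-Trades of Outgoing Edges}\label{sec:out}

We now show that the ratio cannot be improved. Call an instance \emph{outgoing} if there is a single buyer $w$, the tradable claims are the outgoing edges of one bank $u$ that do not end in $w$, and the weights are $1$ on the creditors of these claims and $0$ elsewhere.

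\begin{theorem}\label{thm:tight}
There is an absolute constant $c>0$ such that, even on acyclic outgoing instances, it is \NP-hard to approximate \Market
\begin{enumerate}
\item[\textup{(a)}] within $c\log N/\log\log N$ when $\Gamma=0$, and
\item[\textup{(b)}] within $c\log(1/\varepsilon)/\log\log(1/\varepsilon)$ when $\Gamma=\varepsilon B$, for every sufficiently small fixed rational $\varepsilon>0$.
\end{enumerate}
Both statements hold with polynomially bounded numbers.
\end{theorem}

The problem \Out\ of~\cite{HVW} concerns trades of the outgoing edges of $u$ to one buyer, without a guarantee. It asks to maximize the total increase in the assets of the creditors of $u$, without harming any of them or the buyer. By Lemma~\ref{lem:basic}, these trades are exactly the harmless ones. Theorems~\ref{thm:main} and~\ref{thm:tight} therefore give the following threshold.

\begin{corollary}
For a solvent buyer and trades with excess returns, the best polynomial-time approximation ratio for \Out\ is $\Theta(\log N/\log\log N)$, unless $\textsf{P}=\NP$.
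\end{corollary}

If a claim may be sold below its value, the seller can hand incoming money back to the buyer instead of passing it on. Such sales block paths in the network, and the problem comes to contain a cut problem. This changes its approximability completely.

\begin{theorem}\label{thm:inapprox}
For every constant $\gamma>0$, it is \NP-hard to approximate \Out\ within $2^{n^\gamma}$, even in acyclic networks with a solvent buyer. With polynomially bounded numbers, it is \NP-hard to approximate within $n^\gamma$.
\end{theorem}

Theorem~\ref{thm:main} also cannot be extended to all monotone payment functions, unless $\textsf{P}=\NP$. In the $n^{1/2-\delta}$-hardness construction of~\cite{HVW} for edge-ranking payments, the tradable claims pay nothing, so every trade there has excess returns.

\appendix
\section{Missing Proofs}\label{app}

\subsection{Proof of Proposition~\ref{prop:order}}

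Suppose no step harms any bank, in any order. Then the whole trade is harmless. Fix $e\in C$ and trade it last. The buyer is solvent, so by Lemma~\ref{lem:basic} its assets do not change in this step. It pays $\rho_e$ and receives $p'_e$, and its other incoming payments do not decrease. Hence $\rho_e\ge p'_e$.

Conversely, let the trade be admissible with premiums $x$, and put $d=\Phi(x)$. For $A\subseteq C$, let $d^A\le d$ be the vector from Lemma~\ref{lem:fixed} with $y=d$ on $A$. By Lemmas~\ref{lem:fixed} and~\ref{lem:equiv}, trading only $A$ for the returns $\rho_e=p_e+d_e$ leaves the buyer indifferent. It gives every other bank $v$ the assets $a_v+(d^AP)_v$. For $e\in C\setminus A$ we have $d^A_e\le d_e$, so $d^A$ is a subsolution of the system for $A\cup\{e\}$. Thus $d^A\le d^{A\cup\{e\}}$, and trading $e$ after $A$ harms no bank. \qed

\subsection{Proof of Theorem~\ref{thm:tight}}

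A \textsc{Label Cover} instance is a bipartite multigraph with $m$ edges, called \emph{constraints}, and without isolated vertices. Each constraint $z$ has a map $\pi_z:\Sigma\to\Sigma'$. A labeling assigns labels from $\Sigma$ to the left vertices and from $\Sigma'$ to the right vertices. It satisfies $z$ if $\pi_z$ maps the label of the left endpoint to the label of the right endpoint. The \emph{value} of the instance is the largest fraction of constraints that a labeling satisfies.

We use the following result of Dinur and Steurer~\cite[Corollary~1.4]{DS}. For every constant $\gamma>0$, given an instance of size $\nu$ with alphabets of size at most $\nu$, it is \NP-hard to distinguish value $1$ from value at most $(\log\nu)^{-\gamma}$.\footnote{Their definition also permits weights and partial maps. Weights can be rounded and replaced by parallel constraints. To make the maps total, take $\nu$ copies of each constraint and send labels without an image to a new symbol private to the copy. These changes preserve value $1$, raise the value by $O(1/\nu)$, and increase the size polynomially.}

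Let $t\ge2$ be a parameter, and let $q$ be the power of two with $32t^2\le q<64t^2$. Put $\delta=1/(16tq^2)$, and write $\Delta_i$ for the degree of vertex $i$. We construct an outgoing instance with $B=2m$ such that, whenever $\Gamma<m/(64tq^t)$,
\begin{equation}\label{eq:gap}
\text{value}=1\ \Longrightarrow\ \OPT\ge m,\qquad\qquad\text{value}\le\delta\ \Longrightarrow\ \OPT\le6m/t .
\end{equation}

\paragraph{Tests.}
A random \emph{test} consists of three parts.
\begin{enumerate}
\item A right vertex $j$, chosen as the endpoint of a uniformly random constraint.
\item Constraints $z_1,\dots,z_q$ at $j$. Fix a prime $r$ between $\max\{m,q\}$ and $2\max\{m,q\}$, and draw $b_0,b_1\in\mathbb Z_r$ uniformly. Let $z_k$ be the constraint at $j$ with number $((b_0+b_1k)\bmod r)\bmod\Delta_j$. Given $j$, the $z_k$ are pairwise independent. Each of them equals any given constraint at $j$ with probability between $1/(2\Delta_j)$ and $2/\Delta_j$.
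\item An independent map $\varphi:\Sigma'\to[q]$. Identify $[q]$ with $\mathbb F_q$. The map first applies a random function $\Sigma'\to\mathbb F_q$ from a universal family of polynomial size~\cite{CW}, and then a uniformly random polynomial of degree less than $t$.
\end{enumerate}
Each value of $\varphi$ is uniformly distributed. Any $t$ distinct symbols are hashed injectively with probability at least $1-\binom t2/q\ge1/2$. So $\varphi$ sends them to any prescribed values with probability at least $q^{-t}/2$. The random choices form a uniform sample space $\Omega$ of size $\mathrm{poly}(\nu,q)\cdot q^t$.

Let $i$ be a left vertex and $\alpha\in\Sigma$. Position $k$ of a test \emph{matches} $(i,\alpha)$ if $z_k$ has left endpoint $i$ and $\varphi(\pi_{z_k}(\alpha))=k$. The expected number of positions that match $(i,\alpha)$ is at most $q\cdot(2\Delta_i/m)\cdot(1/q)=2\Delta_i/m$.

\paragraph{The Network.}
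There are banks $u$ and $w$, a bank $v_{i,\alpha}$ for each left vertex and label, a \emph{vertex bank} for each left vertex, and a \emph{test bank} for each element of $\Omega$. Put $\omega=m/(4|\Omega|)$.

Bank $u$ owes $2\Delta_i$ to each $v_{i,\alpha}$, and its external assets are half its total liabilities. The buyer $w$ has external assets $2m$ and no liabilities. No other bank has external assets.

Bank $v_{i,\alpha}$ has total liabilities $2\Delta_i$. It owes $\Delta_i$ to the vertex bank of $i$. It owes each test bank $2\omega$ for every position that matches $(i,\alpha)$, which is at most $2\omega|\Omega|\cdot2\Delta_i/m=\Delta_i$ in total. It owes any remainder to $w$.

Each vertex bank and each test bank has a single outgoing edge, which leads to $w$. Its liability exceeds the bank's assets before the trade by $\Delta_i/2$ for the vertex bank of $i$, and by $\omega$ for a test bank. These amounts are the capacities of these banks.

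In an admissible trade, the premium on the claim $(u,v_{i,\alpha})$ is $\xi_{i,\alpha}\Delta_i$ for some $\xi_{i,\alpha}\in[0,1]$. If the claim is traded, its return is $(1+\xi_{i,\alpha})\Delta_i$. The gain is $\sum_{i,\alpha}\xi_{i,\alpha}\Delta_i$. The vertex bank of $i$ receives an additional $\frac{\Delta_i}2\sum_\alpha\xi_{i,\alpha}$. A test bank receives an additional $\omega\xi_{i,\alpha}$ for each position that matches $(i,\alpha)$.

\paragraph{Completeness.}
Take a labeling that satisfies all constraints. For each left vertex $i$ with label $\alpha$, buy the claim of $v_{i,\alpha}$ with $\xi_{i,\alpha}=1$. The returns sum to $2m$, and the gain is $m$. Each vertex bank receives exactly its capacity. In a test whose right vertex has label $\beta$, only position $\varphi(\beta)$ matches a chosen pair, and it matches exactly one. So each test bank also receives exactly its capacity. The buyer receives $m\le s_w$. The loss is zero, and Lemma~\ref{lem:equiv} gives $\OPT\ge m$.

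\paragraph{Soundness.}
Suppose the value is at most $\delta$ and some admissible trade has gain more than $6m/t$. Call a left vertex $i$ \emph{active} if $\xi_{i,\alpha}>2/t$ for some $\alpha$, and fix such a label $\alpha_i$.

The numbers $\Delta_i$ of the traded claims sum to at most $B=2m$. So inactive vertices contribute at most $4m/t$ to the gain. An active vertex contributes at most $\Delta_i$ plus twice the overflow of its vertex bank. The total overflow is at most $\Gamma\le m/(2t)$ by Lemma~\ref{lem:equiv}. Hence the degrees of the active vertices sum to at least $m/t$.

Call a constraint $z$ active if its left endpoint $i$ is active, and give it the \emph{color} $\pi_z(\alpha_i)$. For a right vertex $j$, let $f_j$ be the fraction of its constraints that are active. Let $g_j$ be the largest fraction of its constraints that are active with the same color. For the vertex $j$ of a random test we have $\Ex f_j\ge1/t$. We also have $\Ex g_j\le\delta$, because we could label each $j$ with its most frequent color. Thus $f_j\ge1/(2t)$ with probability at least $1/(2t)$, and $g_j>4t\delta$ with probability at most $1/(4t)$. So with probability at least $1/(4t)$,
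\[
f_j\ge1/(2t)\qquad\text{and}\qquad g_j\le4t\delta .
\]

Fix such a vertex $j$. The number of positions $k$ with $z_k$ active has mean $\mu\ge q/(4t)\ge8t$ and variance at most $\mu$. By Chebyshev's inequality, it is less than $t$ with probability at most $4/\mu\le1/4$. The probability that two positions carry active constraints of the same color is at most $\binom q2\cdot8t\delta\le1/4$. So with probability at least $1/2$, there are $t$ positions with active constraints of distinct colors. In that case $\varphi$ sends each of these colors to its position with probability at least $q^{-t}/2$.

If all this happens, the test bank receives an additional amount of more than $t\cdot(2/t)\cdot\omega=2\omega$, and its overflow exceeds $\omega$. The loss is therefore at least
\[
\omega|\Omega|\cdot\frac1{4t}\cdot\frac12\cdot\frac{q^{-t}}2=\frac m{64tq^t}>\Gamma ,
\]
contradicting Lemma~\ref{lem:equiv}. This proves~\eqref{eq:gap}.

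\paragraph{Parameters.}
For (a), let $t=\lfloor\log\nu/\log\log\nu\rfloor$. Then $q^t=\nu^{O(1)}$, so the reduction is polynomial and $t=\Omega(\log N/\log\log N)$. For (b), let $t$ be the largest integer with $128tq^t<1/\varepsilon$. Then $\Gamma=2\varepsilon m<m/(64tq^t)$ and $t=\Omega(\log(1/\varepsilon)/\log\log(1/\varepsilon))$. In both cases $\delta\ge(\log\nu)^{-6}$ for large $\nu$. So by~\eqref{eq:gap}, approximation within any factor less than $t/6$ is \NP-hard. Multiplying all amounts by $4|\Omega|$ turns the liabilities and external assets into polynomially bounded integers. \qed

\subsection{Proof of Theorem~\ref{thm:inapprox}}

We reduce from \textsc{Vertex Cover} in graphs of maximum degree three~\cite{GJS}. Let the graph have vertices $1,\dots,h$, and let $k\le h$ be the size bound. Compute a proper coloring $\chi$ with colors $1,\dots,4$ greedily. Let $\eta\le1/(8h)$ be the inverse of an integer.

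\paragraph{The Network.}
The banks are $u,w,z$ and $v_0,v_1,\dots,v_h$. Bank $u$ owes $4$ to each $v_i$ and has external assets $2(h+1)$. It thus pays $2$ on every claim, before and after any trade. The buyer $w$ has external assets $2k+3$ and no liabilities. Each remaining bank has total liabilities $10$, divided as follows:
\begin{itemize}
\item $v_0$ owes the fraction $\eta^{\chi(i)}$ to $v_i$, for each $i\ge1$;
\item $v_i$ owes the fraction $1/8$ to $v_j$, for each edge $\{i,j\}$ with $\chi(i)<\chi(j)$;
\item $v_i$ owes the fraction $\eta^{5-\chi(i)}$ to $z$, for each $i\ge1$;
\item everything else is owed to $w$.
\end{itemize}
The network is acyclic. At each of the banks $v_0,\dots,v_h,z$, the fractions in the first three items sum to at most $1/2$, on outgoing and on incoming edges. So each of these banks receives at most $2+5=7$. We can therefore choose their external assets so that the shortfall $L_b-a_b$ is $1$ for $v_0$, $2\eta$ for each $v_i$ with $i\ge1$, and $h\eta^5$ for $z$. For a trade, write $d_b=a'_b-a_b$.

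\paragraph{Completeness.}
Suppose there is a vertex cover of size at most $k$. Buy the claim of $v_0$ for a return of $3$, so that $d_{v_0}=1$. For each $i$ in the cover, buy the claim of $v_i$. Its return is $2$ minus the increase in the other incoming payments of $v_i$.

By induction on the color, $d_{v_i}=0$ for $i$ in the cover and $d_{v_i}=\eta^{\chi(i)}$ for the other $i\ge1$. In particular, the returns for the cover lie in $[2-2\eta,2]$, and $d_z\le h\eta^5$. No bank in default gains more than its shortfall, so $d_w=0$ by conservation of equity. The returns sum to at most $2k+3$. The trade is harmless and has gain at least $1$.

\paragraph{Soundness.}
Suppose there is no vertex cover of size at most $k$, and consider any harmless trade of a set $C$. By Lemma~\ref{lem:basic}, $d_w=0$ and no bank in default gains more than its shortfall. So each of these banks passes on its entire gain.

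The payments on the original incoming edges of $w$ do not decrease, and $d_w=0$. Hence the returns sum to at least $2|C|$, and the budget gives $|C|\le k+1$.

If the claim of $v_0$ is not traded, then $d_{v_0}=0$. Otherwise at most $k$ other claims are traded. So there is an edge $\{i,j\}$ with $\chi(i)<\chi(j)$ such that neither $v_i$ nor $v_j$ sells its claim. Following the path $v_0\to v_i\to v_j\to z$ gives
\[
h\eta^5\ \ge\ d_z\ \ge\ d_{v_0}\cdot\eta^{\chi(i)}\cdot\tfrac18\cdot\eta^{5-\chi(j)}\ \ge\ d_{v_0}\,\eta^4/8 .
\]
In both cases $d_{v_0}\le8h\eta$. The gain is therefore at most $8h\eta+2h\eta=10h\eta$.

\paragraph{Parameters.}
Approximation within any factor less than $1/(10h\eta)$ is thus \NP-hard. The network has $n=h+4$ banks, and multiplying all amounts by $8/\eta^5$ makes the liabilities and external assets integral. For a target factor $R\ge1$, take $1/\eta=11h\lceil R\rceil$. The numbers have polynomial encoding length for $R=2^{n^\gamma}$, and they are polynomially bounded for $R=n^\gamma$. \qed

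\end{document}
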